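\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}

\title{On the tightness of the UV outer bound for regular and for binary input broadcast channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geng, Gohari, Nair and Yu showed by an example that the UV outer bound can be strictly larger than the capacity region of a two-receiver broadcast channel. We determine exactly when this happens, with private messages, for a class of channels that we call regular. The class is closed under products, and it contains every channel whose two transition matrices each have linearly independent rows and a strictly positive column. We show that (i) for every regular channel and every binary input channel, the UV bound is the capacity region if and only if it coincides with Marton's inner bound; (ii) for these channels the same equivalence holds for each weighted sum rate with unequal positive weights; (iii) for such weights, if the UV bound agrees with the K\"orner--Marton bound, the only assumption needed is a strictly positive column at the receiver of smaller weight; and (iv) this last assumption cannot be dropped: on one channel the UV bound is attained for an interval of weights at which Marton's bound falls short.
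\end{abstract}

\section{Introduction}

A sender uses a discrete memoryless broadcast channel $\mathfrak q(y,z|x)$ \cite{cov72} to deliver one private message to each of two receivers. The capacity region lies between Marton's inner bound \cite{mar79} and the UV outer bound of Nair and El Gamal \cite{nae07}. The two bounds can differ, already for binary inputs \cite{goa12,jon09}. When they differ, can the outer bound still be the capacity region?

Geng, Gohari, Nair and Yu \cite{ggny} gave the first channel on which the UV bound is loose. It is a product of two semi-deterministic channels, and their proof computes its capacity. Gohari and Nair \cite{gon22} later improved the UV bound by introducing auxiliary receivers. Gohari, Liu and Nair developed this method further \cite{gln2} and found a sum channel on which the UV bound is loose \cite{gln1}. In these works looseness is shown for particular channels, by evaluating a better converse. On the other side, Huang, Liu and Liu \cite{hll26} proved that Marton's bound is not always optimal. So a gap between the two bounds might be due to the inner bound alone.

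In this paper we show that this never happens on a large class of channels, which includes all binary input channels. On this class, \emph{whenever} the two bounds differ, the UV bound is strictly larger than the capacity region. The proof does not evaluate a new converse. It takes a sequence of codes that attains the outer bound and extracts from it single-letter Marton auxiliaries with the same rates. We also construct a channel outside the class on which such an extraction is impossible.

Two related questions have been studied before. For binary input symmetric output channels of equal capacity, Geng, Nair, Shamai and Wang \cite{gnsw} determined when the two bounds differ. Beigi \cite{bei16} studied when time division is optimal. Salek and Smith \cite{sas26} recently described the capacity region of every broadcast channel, but their auxiliaries have unbounded alphabets. Our criterion compares two computable regions.

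\subsection{Preliminaries}

All alphabets are finite and logarithms are to base two. The messages $M_1,M_2$ are independent and uniform, and are meant for $Y$ and $Z$ respectively. We write $\Cc$ for the capacity region. Auxiliary random variables are always conditionally independent of $(Y,Z)$ given $X$.

{\em Inner bound} (Marton \cite{mar79}): $\Mc$ is the set of nonnegative pairs that satisfy, for some $(U,V,W,X)$,
\begin{align*}
R_1&\le I(U,W;Y),\qquad R_2\le I(V,W;Z),\\
R_1+R_2&\le \min\{I(W;Y),I(W;Z)\}+I(U;Y|W)+I(V;Z|W)-I(U;V|W).
\end{align*}

{\em Outer bound} (UV bound \cite{nae07}): $\Oc$ is the set of nonnegative pairs that satisfy, for some $(U,V,X)$,
\begin{align}
R_1&\le I(U;Y),& R_1+R_2&\le I(U;Y)+I(X;Z|U),\label{eq:U}\\
R_2&\le I(V;Z),& R_1+R_2&\le I(V;Z)+I(X;Y|V).\label{eq:V}
\end{align}

We have $\Mc\subseteq\Cc\subseteq\Oc$. All three regions are convex and compact; for $\Mc$, compactness follows from the cardinality bounds of \cite{goa12}. For $0<\alpha<1$, let $S_\alpha(\cdot)$ denote the maximum of $\alpha R_1+R_2$ over a region. From \eqref{eq:V} we get
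\[
S_\alpha(\Oc)\le KM_\alpha:=\max_{p(v,x)}\big[I(V;Z)+\alpha I(X;Y|V)\big].
\]
The right side is the weighted form of the K\"orner--Marton bound \cite{mar79}.

\subsubsection{Regular broadcast channels}

\begin{definition}
A \emph{universal output} of a receiver is an output symbol that has positive probability under every input.
\end{definition}

\begin{definition}\label{def:reg}
A broadcast channel is \emph{regular} if
\begin{itemize}
\item[(a)] each receiver has a universal output;
\item[(b)] neither $\mathfrak q(y|x)$ nor $\mathfrak q(z|x)$ has two equal rows;
\item[(c)] $H(Y|X)$ and $H(Z|X)$ depend on $p(x)$ only through the pair $(p(y),p(z))$.
\end{itemize}
\end{definition}

Condition (a) holds if the transition probabilities are positive, or if each receiver has a positive erasure probability. Condition (c) holds if one of the two matrices has linearly independent rows. It also holds if, within each matrix, all rows have the same entropy, as for additive noise. A product of regular channels is regular, because its conditional entropies are sums over the components.

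\subsection{Organization and summary of results}

Section \ref{sec:main} shows, for regular channels and unequal weights, that an achievable pair that attains the UV bound lies in Marton's region (Theorem \ref{th:main}). The criterion for $\Cc=\Oc$ follows (Corollary \ref{co:main}). Section \ref{sec:ex} gives a channel without a universal output on which the UV bound is attained outside Marton's region (Theorem \ref{th:ex}). The Appendix proves a list decoding lemma used in Section \ref{sec:main}.

\section{A criterion for tightness of the UV outer bound}\label{sec:main}

\begin{theorem}\label{th:main}
Let $0<\alpha<1$, and assume one of the following:
\begin{itemize}
\item[(i)] the channel is regular;
\item[(ii)] receiver $Y$ has a universal output and $S_\alpha(\Oc)=KM_\alpha$.
\end{itemize}
Then every $(R_1,R_2)\in\Cc$ with $\alpha R_1+R_2=S_\alpha(\Oc)$ belongs to $\Mc$. In particular,
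\[
S_\alpha(\Cc)=S_\alpha(\Oc)\iff S_\alpha(\Mc)=S_\alpha(\Oc).
\]
The same holds with the two receivers interchanged.
\end{theorem}

\begin{corollary}\label{co:main}
Let the channel be regular or have a binary input. For any unequal positive weights, $\Cc$ attains the maximum weighted sum rate of $\Oc$ if and only if $\Mc$ does. Moreover, $\Cc=\Oc$ if and only if $\Mc=\Oc$.
\end{corollary}

\begin{proof}
For a regular channel the first statement is Theorem \ref{th:main}. If $\Cc=\Oc$, the support functions of $\Mc$ and $\Oc$ therefore agree at all unequal positive weights. By continuity they agree at all nonnegative weights, so $\Mc=\Oc$. The converse is clear.

If a binary input channel is not regular, then one of its matrices has two rows that are equal or have disjoint supports. In either case one receiver, say $Y$, is more capable than the other. Then $I(U;Y)+I(X;Z|U)\le I(X;Y)$, and Marton's bound with auxiliaries $(X,\emptyset,V)$ in place of $(U,V,W)$ shows that $\Oc\subseteq\Mc$.
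\end{proof}

\begin{remark}
Both alternatives occur among regular channels. The bounds agree on reversely degraded products of binary symmetric channels \cite{elg80,gln1}, and they differ on the binary skew-symmetric channel \cite{jon09}. The example of \cite{ggny} is not itself regular. Theorem \ref{th:main} makes no statement about equal weights, and the statement about whole regions does not need one.
\end{remark}

The proof of Theorem \ref{th:main} has four steps. First we show that, given $M_2$, the outputs of a code that attains the bound are nearly memoryless. Thus $M_2$ attaches to each coordinate a label that describes its output distributions. Second, the labels that receiver $Y$ cannot rule out must admit lossless dirty paper coding. Third, we replace these noise-dependent sets of labels by lists that $M_2$ determines and $Y$ can decode; this is where the universal output enters. Finally the lists become part of Marton's common auxiliary $W$.

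\subsection{Codes that attain the outer bound}

Fix $R=(R_1,R_2)$ as in the theorem. If $R_1=0$ then $R\in\Mc$, so assume $R_1>0$. Take codes with deterministic encoders, lengths $n\to\infty$, rates tending to $R$ and vanishing error probability.

Let $\sigma$ be an independent, uniformly random permutation, and list the coordinates in the order given by $\sigma$. All $X_j$ then have the same distribution $p_n$, and along a subsequence $p_n\to p$. Exchanging two positions only relabels $\sigma$. We refer to this fact as \emph{symmetry}.

Put $V_j=(\sigma,M_2,Y^{j-1},Z_{j+1}^n)$ and
\begin{align*}
z_j&=I(V_j;Z_j),& h_j&=I(\sigma,M_2,Z_{j+1}^n;Z_j),\\
y_j&=I(X_j;Y_j|V_j),& g_j&=I(X_j;Y_j|\sigma,M_2,Y^{j-1}).
\end{align*}
Then $h_j\le z_j$ and $y_j\le g_j$. By symmetry, $h_j$ and $g_j$ are nonincreasing in $j$. We use the Csisz\'ar sum identity in the form
\begin{equation}\label{eq:cs}
H(Y^n|A)-H(Z^n|A)=\sum_j\big[H(Y_j|A,Y^{j-1},Z_{j+1}^n)-H(Z_j|A,Y^{j-1},Z_{j+1}^n)\big],
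\end{equation}
which holds for every $A$. Let a bar denote the average over $j$. Fano's inequality, the chain rule, and \eqref{eq:cs} with $A=(\sigma,M_2)$ give
\begin{align}
\bar g&=R_1+o(1),\qquad \bar z+\bar y\ge R_1+R_2-o(1),\label{eq:f1}\\
\bar h&=R_2+H(Z_1)-\tfrac1nH(Z^n|\sigma)+o(1)\ge R_2-o(1).\label{eq:f2}
\end{align}

\begin{claim}\label{cl:beta}
There is $\beta\in(0,\alpha]$, equal to $\alpha$ in case (ii), such that
\[
I(V;Z)+\beta I(X;Y|V)\le R_2+\beta R_1\qquad\text{whenever }X\sim p.
\]
\end{claim}

\begin{proof}
In case (ii) this is the hypothesis, so consider case (i). Let $\Oc_1,\Oc_2\subseteq\mathbb R^2$ be the sets of pairs that satisfy \eqref{eq:U} and \eqref{eq:V}, respectively, for some auxiliary with $X\sim p$. Both sets are convex. By Carath\'eodory's theorem the auxiliaries may be taken of bounded cardinality, so we can pass to the limit in \eqref{eq:f1} and \eqref{eq:f2}. This gives $R\in\Oc_2$, and in the same way $R\in\Oc_1$.

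The cone $\{R+(-t,s):t>0,\ \alpha t<s<t\}$ lies in $\Oc_1$, and its points have a larger weighted sum than $R$. Those near $R$ are nonnegative, so they are not in $\Oc_2$. By convexity the whole cone is disjoint from $\Oc_2$. Since $\Oc_2$ is closed downwards, a separating line through $R$ has normal $(\beta,1)$ with $0\le\beta\le\alpha$. The inequality follows because $(I(X;Y|V),I(V;Z))\in\Oc_2$.

Suppose $\beta=0$. Taking $V=X$ gives $R_2\ge I(X;Z)$. By \eqref{eq:f2}, $\bar z\to R_2$ and the average of $I(X_j;Z_j|V_j)$ tends to zero. The rows of $\mathfrak q(z|x)$ are distinct, so the average of $H(X_j|V_j)$ tends to zero as well. Then $\bar y\to0$, and \eqref{eq:f1} gives $R_1=0$, which we have excluded.
\end{proof}

For an input distribution $\pi$, with output distributions $\pi_Y$ and $\pi_Z$, define
\[
\Phi(\pi)=\big(\pi_Y,\ \pi_Z,\ H_\pi(Y|X)\big).
\]
This map is linear. We use the $\ell_1$ norm on its range. We can write $I_\pi(X;Y)=\iota(\Phi(\pi))$, where
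$|\iota(\phi)-\iota(\phi')|\le c_*\|\phi-\phi'\|^{1/2}$
for a constant $c_*$ that depends only on the channel.

\begin{claim}\label{cl:iid}
There are positions $a\le b$ with $b-a=n-o(n)$ such that the following holds. Put
\[
\Omega=(\sigma,Y^{a-1},Z_{b+1}^n),\qquad \Xi=(\Omega,M_2),\qquad \pi_j=p(x_j|\Xi).
\]
Then
\begin{gather}
I(\Xi;Z_j)=R_2+o(1),\qquad I(X_j;Y_j|\Xi)=R_1+o(1)\qquad(a\le j\le b),\label{eq:rates}\\
H(Z^n|\sigma)=nH(Z_1)-o(n),\label{eq:ziid}\\
\sum_{j=a}^b\E\big\|\Phi(p(x_j|V_j))-\Phi(\pi_j)\big\|=o(n).\label{eq:conc}
\end{gather}
\end{claim}

\begin{proof}
Replacing $p_n$ by $p$, with $p(v|x)$ fixed, changes the entropies of $Y$ and $Z$ given $V$ by $o(1)$, whatever the alphabet of $V$. So Claim \ref{cl:beta} gives $z_j+\beta y_j\le R_2+\beta R_1+o(1)$, uniformly in $j$. On the other hand,
\[
\bar z+\beta\bar y=(1-\beta)\bar z+\beta(\bar z+\bar y),\qquad 0<\beta<1.
\]
Hence \eqref{eq:f1} and \eqref{eq:f2} force $\bar z,\bar h\to R_2$ and $\bar y,\bar g\to R_1$. In particular \eqref{eq:ziid} holds. It also follows that, uniformly on a set $G$ of $n-o(n)$ positions,
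\[
z_j=h_j+o(1),\qquad y_j=g_j+o(1),\qquad h_j+\beta g_j=R_2+\beta R_1+o(1).
\]
Let $a=\min G$ and $b=\max G$. Both $h_j$ and $g_j$ are nonincreasing, so each varies by $o(1)$ on $[a,b]$. They therefore equal $R_2+o(1)$ and $R_1+o(1)$ there.

For $a\le j\le b$, the variable $V_j$ determines $\Xi$. By symmetry,
\[
h_b\le I(\Xi;Z_j)\le z_j,\qquad y_j\le I(X_j;Y_j|\Xi)\le g_a,
\]
and the middle terms do not depend on $j$. This proves \eqref{eq:rates}. It also shows that $I(V_j;Z_j|\Xi)$ and $I(V_j;Y_j|\Xi)$ are $o(1)$ on $G$. Pinsker's inequality now gives \eqref{eq:conc} for the first two components of $\Phi$.

In case (i), condition (c) makes the third component an affine function of the first two, and the proof is complete.

In case (ii), a limit of the auxiliaries $V_j$, $j\in G$, after cardinality reduction, attains $KM_\alpha$ with $X\sim p$. Add to this maximizer a new value of $V$, with probability $t$ and conditional input distribution $\pi$. If $\pi_Z$ were not absolutely continuous with respect to $p_Z$, the objective would gain a term of order $t\log(1/t)$, which is impossible. So the function
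\[
f(\pi)=D(\pi_Z\|p_Z)+\alpha I_\pi(X;Y)
\]
is finite and continuous. The perturbed objective equals $(1-t)KM_\alpha+tf(\pi)-O(t^2)$, whence $f\le KM_\alpha$.

For $j\in G$ we have $\E f(p(x_j|V_j))\ge z_j+\alpha y_j=KM_\alpha-o(1)$. Thus at $\pi=p(x_j|V_j)$ the quantity $H_\pi(Y|X)$ differs from
\[
H(\pi_Y)-\big(KM_\alpha-D(\pi_Z\|p_Z)\big)/\alpha
\]
by $o(1)$ in mean. This is a continuous function of the first two components. Hence the third component is within $o(1)$ in mean of a function of $\Xi$, and therefore of its own conditional expectation given $\Xi$.
\end{proof}

\subsection{A dirty paper condition}

Fix $\theta>0$. Partition the range of $\Phi$ into cells of diameter at most $\theta$, indexed by a finite set $\Lambda$, and pick a point $\phi_\lambda$ in each cell. The \emph{label} $L_j\in\Lambda$ is the cell that contains $\Phi(\pi_j)$. It is a function of $\Xi$.

\begin{definition}\label{def:comp}
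A set $F\subseteq\Lambda$ is \emph{compatible} if there are distributions $p(u,x|\lambda)$, $\lambda\in F$, and a single kernel $r(u|y)$ such that, for every $\lambda\in F$,
\[
\|\Phi(p(x|\lambda))-\phi_\lambda\|\le2\theta,\qquad
\E\Big[\log\frac{r(U|Y)}{p(U|\lambda)}\,\Big|\,\lambda\Big]\ge\iota(\phi_\lambda)-c_*\sqrt{2\theta}-\theta .
\]
\end{definition}

In words, if the label is confined to $F$ and is known to the sender, then receiver $Y$ loses almost nothing by not knowing it. Subsets of compatible sets are compatible. Singletons are compatible: take $U=X$ with $\Phi(p(x))=\phi_\lambda$, and let $r$ be the posterior.

\begin{claim}\label{cl:dpc}
There are a position $m\le b$ with $m=n-o(n)$ and a function $Q$ of $\Xi$ with $H(Q)=o(n)$ that have the following property. For $a\le i\le m$, put
\[
C_i=\big(\Omega,\ Q,\ (Y_j)_{a\le j\le m,\,j\ne i}\big).
\]
For every fixed $\eta'>0$, the set $\{\lambda:\P(L_i=\lambda|C_i)\ge\eta'\}$ is compatible with probability $1-o(1)$, uniformly in $i$.
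\end{claim}

\begin{proof}
We use the telescoping sum of Gelfand and Pinsker \cite{gep80}. Only $o(n)$ coordinates lie outside $[a,b]$, so
\[
H(M_1|\Xi)\ge nR_1-o(n),\qquad H(M_1|\Omega,Y_a^b)=o(n).
\]
Choose $\epsilon_n\to0$, $\epsilon_n\ge1/n$, that bounds these error terms and those of Claim \ref{cl:iid}, after the $o(n)$ terms are divided by $n$. Subdivide the cells into fine cells of diameter at most $\epsilon_n^2$. Let $Q_j$ be the fine cell that contains $\Phi(\pi_j)$. Then $H(Q_j)=O(\log(1/\epsilon_n))$, and by \eqref{eq:rates}
\[
I(X_j;Y_j|Q_j)\le R_1+O(\epsilon_n).
\]
Put $B_j=(\Omega,Y_a^{j-1},Q_{j+1}^b)$ and
\[
\Delta_j=I(X_j;Y_j|M_1,B_j,Q_j)+I(M_1;Q_j|B_j,Y_j).
\]
Since $(M_1,B_j,Q_j)\to X_j\to Y_j$ is a Markov chain,
\begin{align*}
nR_1-O(n\epsilon_n)&\le H(M_1|\Omega,Q_a^b)-H(M_1|\Omega,Y_a^b)\\
&=\sum_{j=a}^b\big[H(M_1|B_j,Q_j)-H(M_1|B_j,Y_j)\big]\\
&=\sum_{j=a}^b\big[I(X_j;Y_j|B_j,Q_j)-\Delta_j\big]
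\le nR_1+O(n\epsilon_n)-\sum_{j=a}^b\Delta_j .
\end{align*}
Thus $\sum_j\Delta_j=O(n\epsilon_n)$.

For a value $(c,\nu)$ of $(B_j,Q_j)$, define
\begin{align*}
d_j(c,\nu)&=I(X_j;Y_j|M_1,c,\nu)+\E\Big[\log\frac{p(M_1|Y_j,c,\nu)}{p(M_1|Y_j,c)}\,\Big|\,c,\nu\Big],\\
e_j(c,\nu)&=d_j(c,\nu)+\big\|\Phi(p(x_j|c,\nu))-\E[\Phi(\pi_j)|c,\nu]\big\|.
\end{align*}
Here $d_j\ge0$ and $\E d_j=\Delta_j$. The pair $(B_j,Q_j)$ is a function of $V_j$. So \eqref{eq:conc}, the linearity of $\Phi$ and Jensen's inequality give $\sum_j\E e_j=O(n\epsilon_n)$. Among the last $\lceil n\sqrt{\epsilon_n}\rceil$ positions of $[a,b]$, choose $m$ with $\E e_m=O(\sqrt{\epsilon_n})$. Put $Q=Q_{m+1}^b$. Then $H(Q)=o(n)$ and $C_m=B_m$. By symmetry it suffices to treat $i=m$.

With probability $1-o(1)$, the value $c$ of $C_m$ satisfies $\E[e_m|c]\le\theta\eta'$. Fix such a $c$. Every $\lambda$ with $\P(L_m=\lambda|c)\ge\eta'$ then has $\E[e_m|c,\lambda]\le\theta$, and hence
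\begin{equation}\label{eq:near}
\E\big[\|\Phi(p(x_m|c,Q_m))-\phi_\lambda\|\,\big|\,c,\lambda\big]\le2\theta .
\end{equation}
Let $p(u,x|\lambda)$ be the distribution of $(M_1,X_m)$ given $(c,\lambda)$, and let $r(u|y)=\P(M_1=u|Y_m=y,c)$. The first requirement of Definition \ref{def:comp} follows from \eqref{eq:near}. For the second, observe that
\[
\E\Big[\log\frac{r(M_1|Y_m)}{p(M_1|c,\nu)}\,\Big|\,c,\nu\Big]=I(X_m;Y_m|c,\nu)-d_m(c,\nu).
\]
Average this over $\nu$ given $(c,\lambda)$. By \eqref{eq:near}, the right side becomes at least $\iota(\phi_\lambda)-c_*\sqrt{2\theta}-\theta$. Replacing $p(M_1|c,\nu)$ by $p(M_1|c,\lambda)$ can only increase the left side, because conditioning reduces entropy.
\end{proof}

\subsection{Lists that the receiver can decode}

The sets in Claim \ref{cl:dpc} depend on the channel noise, so they cannot serve as a common message. The next lemma, proved in the Appendix, removes this dependence.

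\begin{lemma}\label{le:list}
Given finite sets $\Lambda$ and $\mathcal Y\ni y_0$ and numbers $\kappa,\delta>0$, there is $\eta>0$ for which the following holds for every $N$.

Let $L_1,\dots,L_N\in\Lambda$ and $\Gamma$ be functions of a finite random variable $\Xi$. Let $\tilde Y_1,\dots,\tilde Y_N\in\mathcal Y$ be conditionally independent given $\Xi$, with $\P(\tilde Y_j=y_0|\Xi)\ge\kappa$. Let $J$ be an independent uniform index. Let $\Kc$ be a family of subsets of $\Lambda$ that is closed under taking subsets, and suppose that
\begin{equation}\label{eq:hyp}
\P\big(\{\lambda:\P(L_J=\lambda|J,\Gamma,\tilde Y^N)\ge\eta\}\notin\Kc\big)\le\eta .
\end{equation}
Then there are sets $K_1,\dots,K_N\subseteq\Lambda$, which are functions of $\Xi$, such that
\[
\P(L_J\in K_J\text{ and }K_J\in\Kc)\ge1-\delta,\qquad H(K^N|\Gamma,\tilde Y^N)\le\delta N .
\]
\end{lemma}

Here and in the Appendix we use a consequence of Markov's inequality. If an observation $O'$ determines $O$, then for every event $A$ and all $t,t'>0$,
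\begin{equation}\label{eq:mk}
\P\big(\P(A|O')\ge t',\ \P(A|O)<t\big)\le t/t'.
\end{equation}
For the rest of this section $J$ is an independent index, uniform on $[a,m]$.

\begin{claim}\label{cl:list}
For every $\delta>0$ and all large $n$, there is a function $K=(K_a,\dots,K_m)$ of $\Xi$ such that
\[
\P(K_J\text{ is compatible and contains }L_J)\ge1-\delta,\qquad H(K|\Omega,Y_a^m)\le\delta n+o(n).
\]
\end{claim}

\begin{proof}
We first make the outputs exactly memoryless by Marton's coupling \cite{mar86}; see \cite{pow16} for a similar use. Given $\Xi$ and the earlier pairs, couple $Y_j\sim p(y_j|\Xi,Y_a^{j-1})$ maximally with $\tilde Y_j\sim p(y_j|\Xi)$. The coordinates of $\tilde Y=\tilde Y_a^m$ are then independent given $\Xi$. By \eqref{eq:conc}, $\tilde Y$ and $Y_a^m$ differ in $o(n)$ places on average. Fano's inequality gives
\begin{equation}\label{eq:cpl}
H(Y_a^m|\tilde Y)+H(\tilde Y|Y_a^m)=o(n).
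\end{equation}
If $y_0$ is the universal output, then $\P(\tilde Y_j=y_0|\Xi)\ge\kappa:=\min_x\mathfrak q(y_0|x)>0$.

Next we reveal a few labels, as in the pinning argument of \cite{mon08,rat12}. Let $T=(Y_a^m,Q)$, so that $H(T|\tilde Y)\le n\epsilon_n'$ for some positive $\epsilon_n'\to0$. For independent copies $J_1,J_2,\dots$ of $J$, the chain rule gives
\[
\sum_{k=1}^{\lceil n\sqrt{\epsilon_n'}\rceil}I(T;L_{J_k}|\Omega,\tilde Y,J_1,\dots,J_k,L_{J_1},\dots,L_{J_{k-1}})\le n\epsilon_n' .
\]
Hence there is a fixed set $D$ of $o(n)$ positions such that $\Gamma=(\Omega,(L_j)_{j\in D})$ satisfies $I(T;L_J|J,\Gamma,\tilde Y)=o(1)$.

Let $\eta$ be given by Lemma \ref{le:list}, and let $\Kc$ be the family of compatible sets. By Pinsker's inequality, with probability $1-o(1)$ the set in \eqref{eq:hyp} is contained in
\[
\{\lambda:\P(L_J=\lambda|J,\Gamma,\tilde Y,T)\ge\eta/2\}.
\]
The conditioning here determines $(J,C_J)$. Put $\eta'=\eta^2/(4|\Lambda|)$. By \eqref{eq:mk}, except with probability $\eta/2$, this set is contained in $\{\lambda:\P(L_J=\lambda|J,C_J)\ge\eta'\}$. By Claim \ref{cl:dpc} the latter is compatible with probability $1-o(1)$.

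So \eqref{eq:hyp} holds for large $n$, and the lemma provides $K$. By \eqref{eq:cpl} and $|D|=o(n)$, replacing $(\Gamma,\tilde Y)$ by $(\Omega,Y_a^m)$ increases the conditional entropy of $K$ by at most $o(n)$.
\end{proof}

\subsection{Identification of Marton's auxiliaries}

\begin{proof}[Proof of Theorem \ref{th:main}]
Below, $\epsilon$ stands for any quantity that vanishes when we let $n\to\infty$, then $\delta\to0$, and then $\theta\to0$. Put $N=m-a+1$. By \eqref{eq:ziid}, $H(Z_a^m|\Omega)\ge NH(Z_J)-o(n)$. Therefore
\begin{align*}
H(Y_a^m|\Omega,K)-H(Z_a^m|\Omega,K)
&=H(Y_a^m|\Omega)-H(Z_a^m|\Omega)+H(K|\Omega,Y_a^m)-H(K|\Omega,Z_a^m)\\
&\le N\big(H(Y_J)-H(Z_J)\big)+\delta n+o(n).
\end{align*}
Let $W_0=(J,\Omega,K,Y_a^{J-1},Z_{J+1}^m)$. By \eqref{eq:cs}, the last display says that $I(W_0;Y_J)\ge I(W_0;Z_J)-\epsilon$.

Let $W_1=*$ if $K_J$ is compatible and contains $L_J$, and let $W_1=L_J$ otherwise. Then $H(W_1)\le\epsilon$. Define
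\[
W=(W_0,W_1),\qquad V=L_J .
\]
By the above, by \eqref{eq:rates}, and because the cells have diameter at most $\theta$,
\begin{equation}\label{eq:three}
I(W;Y_J)\ge I(W;Z_J)-\epsilon,\qquad I(V;Z_J)\ge R_2-\epsilon,\qquad \E\,\iota(\phi_V)\ge R_1-\epsilon .
\end{equation}

Each value $w$ confines $V$ to a compatible set, namely $K_J$ or a singleton. Let $p_w(u,x|\lambda)$ and $r_w(u|y)$ be as in Definition \ref{def:comp} for this set. Keep the distribution of $(W,V)$, draw $(U,X)$ from $p_W(\cdot|V)$, and send $X$ through the channel to obtain $(Y,Z)$.

Given $(W,V)$, the distributions of $Y$ and of $Z$ are within $2\theta$ of the first two components of $\phi_V$. The distributions of $Y_J$ and of $Z_J$ are within $\theta+o(1)$ of these components on average, by \eqref{eq:conc}, since $(W,V)$ is a function of $(J,V_J)$. By uniform continuity of entropy, \eqref{eq:three} remains true with $(Y,Z)$ in place of $(Y_J,Z_J)$. In addition,
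\[
I(U;Y|W)-I(U;V|W)=H(U|V,W)-H(U|Y,W)\ge\E\log\frac{r_W(U|Y)}{p_W(U|V)}\ge R_1-\epsilon .
\]
It follows that $I(U,W;Y)\ge R_1-\epsilon$ and $I(V,W;Z)\ge R_2-\epsilon$. Marton's sum rate expression is at least
\[
I(W;Z)+I(V;Z|W)+R_1-\epsilon\ge R_1+R_2-\epsilon .
\]
Since $\Mc$ is closed, $R\in\Mc$.
\end{proof}

\section{The universal output cannot be dropped}\label{sec:ex}

Without a universal output, the noise may always leave the receiver with a compatible set of labels although the sender cannot predict which one. Two coordinates can then help each other in a way that no single-letter choice reproduces. That Marton's bound can be suboptimal is known from \cite{hll26}. What the example below adds is that the UV bound is attained exactly.

\begin{theorem}\label{th:ex}
There is a broadcast channel such that, for every $0<\alpha<\frac12$,
\[
S_\alpha(\Mc)<S_\alpha(\Cc)=S_\alpha(\Oc)=KM_\alpha .
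\]
\end{theorem}

\subsection{The channel}

Let $q$ be a large prime, and fix a total order on $\mathbb F_q^4$. Choose linear functionals $e_{t,l}$ on $\mathbb F_q^4$, for $t\in\{1,2\}$ and $1\le l\le4$, such that any four of the eight are linearly independent. Vandermonde vectors will do. Write $\bar t=3-t$.

Let $r=\lceil8\log q\rceil$. Erd\H os \cite{erd47} showed that, for $r\ge3$, the pairs from a set of at most $2^{r/2}$ points can be colored with two colors so that no $r$ points have all their pairs of one color. Fix such a coloring of the pairs from $\mathbb F_q^4$, with colors $1$ and $2$. Let $G_t$ be the graph that joins $s$ and $s'$ when their pair has color $t$ and $e_{\bar t,l}(s)\ne e_{\bar t,l}(s')$ for all $l$.

The input is $X=(T,S,B)\in\{1,2\}\times\mathbb F_q^4\times\{0,1\}$.
\begin{itemize}
\item Receiver $Z$ sees $\big(T,\,i,\,e_{\bar T,2i-1}(S),\,e_{\bar T,2i}(S)\big)$, where $i$ is uniform on $\{1,2\}$.
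\item With probability $47/48$, receiver $Y$ sees an \emph{ordinary} output $\big(T,\,l,\,e_{T,l}(S),\,B\big)$, where $l$ is uniform on $\{1,\dots,4\}$.
\item With probability $1/48$, receiver $Y$ sees a \emph{special} output $\big(T,\,\{S,S'\},\,A,\,B\oplus A\mathbf 1\{S>S'\}\big)$. Here $A$ is a uniform bit and $S'$ is an independently chosen uniform neighbor of $S$ in $G_T$. If $S$ has no neighbor, then $S'=S$.
\end{itemize}
Put $R^*=(1,\,1+2\log q)$.

\subsection{The outer bound is attained}

\begin{claim}\label{cl:ach}
The pair $R^*$ is achievable. For $0<\alpha<\frac12$ it is the only maximizer of $\alpha R_1+R_2$ over $\Oc$, and the maximum equals $KM_\alpha$.
\end{claim}

\begin{proof}
For even $n$, let $B^n=M_1$. Let $M_2$ select a word $T^n$ with $n/2$ entries of each kind, together with $n/2$ points of $\mathbb F_q^4$. Pair the $k$th position having $T=1$ with the $k$th position having $T=2$, and send the $k$th point as $S$ in both. The rates tend to $R^*$.

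In each pair of positions receiver $Z$ sees four independent functionals of $S$, so it recovers $M_2$. Receiver $Y$ reads $B$ directly unless it sees a special output that names an edge $\{S,S'\}$ of $G_T$. In that case it looks at the paired position. An ordinary output there gives some $e_{\bar T,l}(S)$, which separates $S$ from $S'$. A special output there gives a singleton or a pair of the other color, which meets $\{S,S'\}$ only in $S$. In both cases $Y$ learns $S$, and hence $B$.

For the converse, note that $I(T,S;Z)\le1+2\log q$ and $I(T,S;Z|V)\ge\frac12H(T,S|V)$. So, for $0\le\alpha\le\frac12$,
\[
I(V;Z)+\alpha I(X;Y|V)\le1+2\log q-\tfrac12H(T,S|V)+\alpha\big(H(T,S|V)+1\big)\le R_2^*+\alpha R_1^* .
\]
A point of $\Oc$ that attains this bound for some $\alpha\in(0,\frac12)$ must attain it at both $\alpha=0$ and $\alpha=\frac12$. It therefore equals $R^*$.
\end{proof}

\subsection{Marton's bound falls short}

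\begin{claim}\label{cl:not}
For all large $q$, $R^*\notin\Mc$.
\end{claim}

\begin{proof}
Suppose that $(U,V,W,X)$ achieves $R^*$. Since $I(V,W;Z)\ge1+2\log q$, the output $Z$ is uniform and $(T,S)$ is a function of $(V,W)$. The sum rate constraint then reads
\[
1\le\min\{0,\,I(W;Y)-I(W;Z)\}+I(U;Y|V,W)-I(U;V|W,Y).
\]
Also $I(U;Y|V,W)\le I(U;B|V,W)\le1$. Hence
\begin{equation}\label{eq:eq}
I(W;Y)\ge I(W;Z),\qquad I(U;V|W,Y)=0.
\end{equation}
Moreover $B$ is uniform given $(V,W)$ and is a function of $(U,V,W)$.

We first show that, given $W=w$ and $T=t$, the support of $S$ contains no edge of $G_t$. Suppose that values $v$ and $v'$ yield adjacent points $s>s'$. Consider the special outputs $y_A=(t,\{s,s'\},A,0)$ for $A=0,1$. Both have positive probability under $v$ and under $v'$. Under $v'$ both mean $B=0$, so they induce the same distribution of $U$. Under $v$ they mean different values of $B$, so they induce distributions of $U$ with disjoint supports. This contradicts $I(U;V|W,Y)=0$.

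In this support, take a maximal set of points any two of which differ in all four functionals $e_{\bar t,l}$. All its pairs have color $\bar t$, so it has fewer than $r$ points. By maximality, every point of the support agrees with one of these points in some $e_{\bar t,l}$. Thus there is a function $D$ of $(W,T,S)$, with at most $4r$ values, such that each value of $W'=(W,T,D)$ makes one of the $e_{\bar T,l}(S)$ constant.

Condition on a value of $W'$, with $T=t$. Let $d_1$ and $d_2$ be the amounts by which the entropies of the two pairs of functionals available to $Z$ fall below $2\log q$. Number them so that the constant functional is in the first pair. Then $d_1\ge\log q$.

Any three of the $e_{t,l}$ form a basis together with the constant functional. So their entropies add up to at least $H(S)\ge2\log q-d_2$. Averaging over the four triples gives
\[
\frac14\sum_{l=1}^4\big(\log q-H(e_{t,l}(S))\big)\le\frac{\log q+d_2}{3}\le\frac{d_1+d_2}{3}.
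\]
Now average over $W'$. Since $Z$ is uniform, and a special output carries at most $2+4\log q$ bits about $X$,
\[
I(W';Z)=1+\tfrac12\E(d_1+d_2),\qquad I(W';Y)\le2+\tfrac13\E(d_1+d_2)+\tfrac1{12}\log q .
\]
Finally $H(W'|W)\le\log(8r)$. Therefore
\[
I(W;Z)-I(W;Y)\ge\tfrac1{12}\log q-1-\log(8r).
\]
The right side is positive for large $q$, which contradicts \eqref{eq:eq}.
\end{proof}

Theorem \ref{th:ex} follows from Claims \ref{cl:ach} and \ref{cl:not}, since $\Mc$ is compact.

\section{Conclusion}

For regular channels and for all binary input channels, the UV bound is the capacity region exactly when it equals Marton's region. Without a universal output, the corresponding statement about weighted sum rates can fail. We do not know whether conditions (b) and (c) of Definition \ref{def:reg} are needed in case (i) of Theorem \ref{th:main}, nor whether that theorem extends to equal weights. It would also be useful to have an explicit lower bound on the gap between the capacity region and the UV bound, which our argument does not provide.

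\appendix[Proof of Lemma \ref{le:list}]

We use reverse hypercontractivity, due in this form to Mossel, Oleszkiewicz and Sen \cite{mos13}; see also \cite{lhv20}, where it is applied to converse proofs. Let $P=\prod_jP_j$ be a product distribution on a finite set and let $0<\rho<1$. Let $\mathsf T=\bigotimes_j\big((1-\rho)\mathrm{Id}+\rho\,\E_{P_j}\big)$. Then every $f\ge0$ satisfies
\begin{equation}\label{eq:rhc}
\E_P\log\mathsf Tf\ge\rho^{-1}\log\E_Pf^{\rho}.
\end{equation}

\begin{claim}\label{cl:two}
Let $(A_j,B_j)$, $1\le j\le N$, be independent pairs. Suppose that both marginals of the $j$th pair equal $P_j$ and that $p(a_j,b_j)\ge\rho P_j(a_j)P_j(b_j)$. If $P(\Ac)\ge c$ and $P(\Bc)\ge c$, where $0<c<1$, then
\[
\P(A^N\in\Ac,\ B^N\in\Bc)\ge\gamma(c):=\tfrac c2\,c^{2/(\rho c)} .
\]
\end{claim}

\begin{proof}
The transition operator from $A^N$ to $B^N$ factors as $\mathsf T'\mathsf T$, where $\mathsf T'$ is a Markov operator that preserves $P$. Put $g=\P(B^N\in\Bc|A^N)$. Jensen's inequality and \eqref{eq:rhc} give $\E\log(1/g)\le\rho^{-1}\log(1/c)$. By Markov's inequality, $g\ge c^{2/(\rho c)}$ outside an event of probability at most $c/2$. Integrating $g$ over $\Ac$ proves the claim.
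\end{proof}

\begin{proof}[Proof of Lemma \ref{le:list}]
Fix a small $\tau\in(0,\kappa)$, to be chosen at the end. Let $k=\lceil2|\Lambda|/\tau\rceil+1$, and define $s$ by $(1-s)^k=1-\tau$.

\emph{A chain of observations.} Given $\Xi$, draw the $Y_j^{(0)}$ independently from the distributions
\[
\big(p(\tilde y_j|\Xi)-\tau\mathbf 1\{\tilde y_j=y_0\}\big)/(1-\tau).
\]
Obtain $Y^{(l+1)}$ from $Y^{(l)}$ by replacing each symbol with $y_0$, independently with probability $s$. Then we may identify $Y^{(k)}$ with $\tilde Y^N$. Each coordinate of $Y^{(l)}$ differs from that of $\tilde Y^N$ with probability at most $\tau$. Put $O_l=(J,\Gamma,Y^{(l)})$.

Fix $\Xi$, and take two copies of $Y^{(l)}$ that are conditionally independent given $Y^{(l+1)}$. Every symbol is sent to $y_0$ with probability at least $s$. So these two copies satisfy the hypothesis of Claim \ref{cl:two} with $\rho=s^2$.

Define constants by $c_0=\tau$, $\eta_0=\tau/|\Lambda|$, and
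\[
\gamma_l=\gamma(c_l),\qquad c_{l+1}=\frac{\tau\gamma_l}{2|\Lambda|},\qquad \eta_{l+1}=\frac{\tau\gamma_l\eta_l}{4k|\Lambda|},\qquad \eta=\min\{\eta_k,\tau c_k\}.
\]
They depend only on $\tau$ and $|\Lambda|$. Let
\[
S_l=\{\lambda:\P(L_J=\lambda|O_l)\ge\eta_l\}.
\]
Adding $O_{l+1}$ to $O_l$ does not change this posterior. So \eqref{eq:mk} gives $\P(S_l\not\subseteq S_{l+1})\le\tau\gamma_l/(4k)$.

Write $\P'$ for probability conditioned on a value of $(\Xi,J)$. Call this value \emph{typical} if $\P'(S_l\not\subseteq S_{l+1})\le\gamma_l/4$ for all $l<k$. The atypical values have total probability at most $\tau$.

For a typical value, a set $F\subseteq\Lambda$, and an event $\Bc$ determined by $O_l$, we have
\begin{equation}\label{eq:star}
\P'(F\subseteq S_l)\ge c_l\ \text{ and }\ \P'(\Bc)\ge c_l\quad\Longrightarrow\quad\P'(\Bc,\ F\cup S_l\subseteq S_{l+1})\ge\gamma_l/2 .
\end{equation}
To see this, let $S_l'$ be computed from the second copy of $Y^{(l)}$. By Claim \ref{cl:two}, with probability at least $\gamma_l$ the event $\Bc$ occurs and $F\subseteq S_l'$. Both $S_l$ and $S_l'$ lie in $S_{l+1}$, except with probability $\gamma_l/2$.

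\emph{Choice of the lists.} Let $n_l$ be the largest size of a set $F$ with $\P'(F\subseteq S_l)\ge c_l$. Since $\gamma_l/2\ge c_{l+1}$, \eqref{eq:star} shows that $n_l$ is nondecreasing in $l$ for typical values. For such values, $n_l\ne n_{l+2}$ for at most $2|\Lambda|$ indices $l$. By the choice of $k$, there is a fixed $l\le k-2$ such that, with probability at least $1-2\tau$, the value of $(\Xi,J)$ is typical and $n_l=n_{l+2}$. Call such values \emph{settled}.

For each value of $(\Xi,J)$, let $K_J$ be a set of size $n_l$ with $\P'(K_J\subseteq S_l)\ge c_l$. For typical values, repeated use of \eqref{eq:star} gives
\begin{equation}\label{eq:up}
\P'(K_J\subseteq S_i)\ge c_i\qquad(l\le i\le k).
\end{equation}
For settled values we also have
\begin{equation}\label{eq:out}
\P'(\lambda\in S_{l+1})<c_{l+1}\qquad\text{for all }\lambda\notin K_J .
\end{equation}
Otherwise \eqref{eq:star} at level $l+1$, with $F=K_J$ and $\Bc=\{\lambda\in S_{l+1}\}$, would give $n_{l+2}>n_l$.

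\emph{The lists contain the labels and belong to $\Kc$.} We have $\P(L_J\notin S_{l+1})\le|\Lambda|\eta_{l+1}\le\tau$. Together with \eqref{eq:out}, this gives $\P(L_J\notin K_J)\le4\tau$.

Since $\eta\le\eta_k$ and $\Kc$ is closed under subsets, \eqref{eq:hyp} implies $\P(S_k\notin\Kc)\le\tau c_k$. By \eqref{eq:up}, a typical value with $K_J\notin\Kc$ has $\P'(S_k\notin\Kc)\ge c_k$. Hence $\P(K_J\notin\Kc)\le2\tau$.

\emph{The lists can be decoded.} Define the following function of $O_l$:
\[
\hat K=\{\lambda:\P(\lambda\in S_{l+1}|O_l)\ge\gamma_l/2\}.
\]
Given $O_l$, the observation $O_{l+1}$ is independent of $\Xi$. Fix a settled value, and let $F$ be the corresponding list $K_J$. The event
\[
\Bc=\{\P(F\subseteq S_{l+1}|O_l)<\gamma_l/2\}
\]
violates the conclusion of \eqref{eq:star}, so $\P'(\Bc)<c_l\le\tau$. Outside $\Bc$ we have $F\subseteq\hat K$. In the other direction, \eqref{eq:out} and Markov's inequality give
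\[
\P'(\hat K\not\subseteq F)\le2|\Lambda|c_{l+1}/\gamma_l=\tau .
\]
Altogether $\P(\hat K\ne K_J)\le4\tau$. Let $H_2$ be the binary entropy function, and let $\tau\le1/8$. By Fano's inequality,
\begin{align*}
H(K^N|\Gamma,\tilde Y^N)&\le H(Y^{(l)}|\tilde Y^N)+NH(K_J|O_l)\\
&\le N\big(H_2(\tau)+\tau\log|\mathcal Y|+H_2(4\tau)+4\tau|\Lambda|\big).
\end{align*}
It remains to choose $\tau$ so small that the last bracket and $6\tau$ are both at most $\delta$.
\end{proof}

\end{document}
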